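# THE SAMPLE COMPLEXITY OF CONTINUOUS GRAPHICAL MODELS WITH POLYNOMIAL INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dtrace loss estimates a Gaussian precision matrix entrywise without an irrepresentability or restricted eigenvalue condition. We show that this property extends well beyond the Gaussian family, and find the optimal sample size for graph recovery. The log-density is a polynomial of fixed degree $k$ in $p$ variables. The coefficients involving any one variable have $\ell_1$ norm at most $M$, the maximal interactions have magnitude at least $\Psi\le1$, and the marginal moments of order $16k$ are at most one. For $M$ above a constant and $p\ge M/\Psi$, the minimax sample size is of order $M^{2k}\Psi^{-2}\log p$ on the cube and the orthant, and of order $M^{k}\Psi^{-2}\log p$ on $\mathbb R^p$ with $k$ even. Thus, the exponential cost of strong interactions in binary models is absent. A corrected score matching estimator attains the first rate in polynomial time, and the second up to a factor $M$. For Gaussian data with bounded variances and $n\gtrsim M^2\log p$, its entrywise error is of order $M^{3/2}\sqrt{\log p/n}$, which is optimal for large $M$ and $p\ge n^2$.

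*Key words and phrases:* Dtrace loss, exact recovery, Markov random field, minimax rate, score matching, Stein's identity.

## 1. Introduction

This paper concerns recovering the conditional independence graph of a continuous random vector $\mathbf X=(X_1,\ldots,X_p)^T$ from $n$ independent copies. Let $I$ be $[-1,1]$, $[0,\infty)$ or $\mathbb R$, and suppose that $\mathbf X$ has density

$$
\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{1\le|\alpha|\le k}\theta_\alpha x^\alpha,\qquad x\in I^p. \tag{1.1}
$$

Two variables are conditionally dependent given the rest exactly when they occur together in a monomial of $U$. The family contains Gaussian and truncated Gaussian models, continuous spin systems, $\phi^4$ fields and models with higher-order interactions. Its *width* is the largest $\ell_1$ norm of the coefficients involving one variable, and plays the role of an inverse temperature.

Our starting point is a result of Yin, Song and Zou (2024). For Gaussian data with bounded variances and a precision matrix with absolute row sums at most $M$, their pilot estimator has entrywise error of order $M^2\sqrt{\log p/n}$. No further structure is needed, which they attribute to the Dtrace loss of Zhang and Zou (2014). This loss is the Gaussian case of score matching (Hyvärinen (2005); Forbes and Lauritzen (2015)). It is therefore natural to ask whether the width and the marginal scale control the difficulty of every model in (1.1), and how.

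Two lines of work address non-Gaussian models. The first penalizes a conditional likelihood or a score matching loss (Yang et al. (2015); Lin, Drton and Shojaie (2016); Yu, Drton and Shojaie (2019)). It allows $p\gg n$, but imposes irrepresentability and invertibility conditions on an unknown Hessian. The second seeks guarantees in terms of the size of the interactions. For binary variables, order $\log p$ observations suffice (Klivans and Meka (2017)), with an unavoidable factor exponential in the width (Santhanam and Wainwright (2012)). For bounded continuous pairwise models, the bound of Shah, Shah and Wornell (2021) is also logarithmic in $p$ and exponential in the degree. Ren et al. (2021) adapt that approach to unbounded variables. Most recently, Smedira et al. (2026) proved finite-sample structure recovery by score matching in polynomial families. Their sample size is polynomial in $p$, and they leave information-theoretic lower bounds as an open question.

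Under a width bound, a marginal moment bound and a minimum signal condition, we obtain a method with three properties:

1. it recovers the graph from a sample of size logarithmic in $p$ and polynomial in the width, with no eigenvalue, irrepresentability, log-concavity or mixing condition;
2. it runs in polynomial time for fixed $k$, and returns a single estimate of each interaction;
3. on the cube and the orthant, for widths above a constant, its sample size is optimal in the width, the signal strength and the dimension simultaneously.

On $\mathbb R^p$, the method loses one factor of the width. An exhaustive-search version removes that factor and determines the minimax sample size there as well.

Section 2 constructs the method, called corrected score matching (CSM). Section 3 states the upper and lower bounds, and Section 4 gives examples. All theorems are proved in the appendix.

## 2. Methodology

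### 2.1. Notation

Fix $k\ge2$, $p\ge2$, $M\ge1$, $0<\Psi\le1$ and $0<\delta\le1/2$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change between occurrences. We use multi-index notation. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients. We write $\|\cdot\|_q$ for the $L^q(\pi)$ norm. In an expectation of a function of $\mathbf X$, any estimated coefficients are held fixed.

Let $\mathcal P_I(k,M)$ be the class of densities (1.1) with

$$
\max_i\sum_{\alpha:\alpha_i>0}|\theta_\alpha|\le M,\qquad \max_i \mathrm E X_i^{16k}\le1. \tag{2.1}
$$

The moment condition is automatic on the cube. If instead $\max_i\|X_i\|_{16k}\le\sigma$ with $\sigma\ge1$, then $\mathbf X/\sigma$ satisfies (2.1) with width $M\sigma^k$.

Call $\alpha$ *exposed* if $\theta_\beta=0$ for every $\beta\ne\alpha$ with $\beta\ge\alpha$ coordinatewise. Equivalently, $\partial^\alpha U$ is the constant $\alpha!\theta_\alpha$. Every $\alpha$ of degree $k$ is exposed, as is every $\alpha$ involving two nonadjacent variables. An exposed $\alpha$ with $\theta_\alpha\neq0$ is *maximal*. Let $\mathcal P_I(k,M,\Psi)$ be the subclass in which $|\theta_\alpha|\ge\Psi$ for each maximal $\alpha$ involving at least two variables. This form of the signal condition follows Klivans and Meka (2017).

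Define

$$
\eta=\sqrt{\frac{\log(p/\delta)}{n}},\qquad
\tau=\begin{cases}M,& I=[-1,1]\text{ or }[0,\infty),\\ \sqrt M,& I=\mathbb R.\end{cases}
$$

Roughly, $1/\tau$ is the shortest scale on which a variable can concentrate. Put $D_i=\tau^{-1}\partial_i$, $s_i=\partial_iU$ and $u_i=s_i/\tau$. Let $\omega(t)=\min\{1,\tau\operatorname{dist}(t,\partial I)\}$, with $\omega\equiv1$ when $I=\mathbb R$.

For a set $S$ of at most $k$ variables and polynomials $v=(v_i)$ of degree at most $k-1$, define

$$
J_v(x)=\Big[\sum_{i\in S}\sum_{\beta}\{D^\beta v_i(x)\}^2\Big]^{1/2},
$$

where $\beta$ runs over the multi-indices supported in $S$, including zero. We take $n$ even, and write $\mathbb P_1$ and $\mathbb P_2$ for averages over the two halves of the sample.

### 2.2. The CSM estimator

We first estimate each score $s_i$. Let $\bar x$ be $x$ with every coordinate clipped to $[-b,b]$, where $b=\eta^{-1/(4k)}$, and put $\bar f(x)=f(\bar x)$. The pilot estimator is the polynomial

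$$
\tilde s_i\in\operatorname*{argmin}_{\deg f\le k-1,\ |f|_1\le kM}\ \mathbb P_1\Big[\tfrac12\omega(x_i)\bar f^{\,2}-\partial_i\{\omega(x_i)\bar f\}\Big]. \tag{2.2}
$$

Set $\tilde u_i=\tilde s_i/\tau$, and define the estimated Stein operator $\mathcal A_if=\tilde u_if-D_if$.

Next, fix $\alpha$ with $2\le r=|\alpha|\le k$. Write $x^\alpha=x_{i_1}\cdots x_{i_r}$ with $i_1\le\cdots\le i_r$, and let $S$ be the support of $\alpha$. Fix a piecewise polynomial $\chi:\mathbb R\to[0,1]$ with $k$ continuous derivatives, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. With $K=8^kk!$ and $\kappa=1/(64k^2)$, let

$$
w=\chi\Big(\frac{J_{\tilde u}^2}{K^2}\Big)\prod_{i\in S}\Big\{1-\chi\Big(\frac{\omega(x_i)}{\kappa}\Big)\Big\},
\qquad
g=w\,D_{i_r}\cdots D_{i_2}\tilde u_{i_1}-\mathcal A_{i_1}\cdots\mathcal A_{i_r}w .
$$

The weight $w$ discards observations very near the boundary, and those at which the pilot or its derivatives are large. The CSM estimator is

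$$
\hat\theta_\alpha=\frac{\tau^{r}}{\alpha!}\,\frac{\mathbb P_2\,g}{\max\{\mathbb P_2\,w,\,1/4\}}. \tag{2.3}
$$

The estimated graph joins $i\ne j$ when $|\hat\theta_\alpha|>\Psi/2$ for some $\alpha$ with $\alpha_i\alpha_j>0$.

**Remark 1.** Problem (2.2) is a convex quadratic program over an $\ell_1$ ball, with $O(p^{k-1})$ unknowns. Our proof allows an error $M\tau\eta$ in its objective value, and (2.3) is explicit. Under the sample size condition of Theorem 2, the number of arithmetic operations is therefore polynomial in $n$ and $p^k$. No normalizing constant is evaluated.

### 2.3. Comparison with related estimators

For linear scores, without clipping or weights, the objectives in (2.2) add up to the Dtrace loss. The pilot is then a constrained form of the columnwise estimator of Liu and Luo (2015) and Yin, Song and Zou (2024). Truncated boundary weights come from Yu, Drton and Shojaie (2019). With $w=1$, the Gaussian case of (2.3) gives the de-sparsified estimator $\tilde\Theta+\tilde\Theta^T-\tilde\Theta^T\hat\Sigma\tilde\Theta$ of Janková and van de Geer (2017).

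The Gaussian arguments work because the inverse Hessian of each columnwise loss is the precision matrix itself, whose norm is bounded by assumption. In other models, there is no such identity. The debiased score matching method of Yu, Gupta and Kolar (2020) accordingly uses sparsity and eigenvalue conditions involving the Hessian.

CSM does not invert the Hessian. Repeated integration by parts extracts an exposed coefficient using a function built from the scores alone. The underlying identity is familiar from average derivative estimation (Härdle and Stoker (1989)) and higher-order score functions (Janzamin, Sedghi and Anandkumar (2014)). We show that, with estimated scores and the cutoff $w$, the bias is bounded by a *truncated squared* error of the pilot. A slow rate for the pilot, which needs no design condition, then gives the $n^{-1/2}$ rate for the coefficient.

Score matching can be very inefficient for multimodal distributions (Koehler, Heckett and Risteski (2023)), although Pabbaraju et al. (2023) prove polynomial bounds on its asymptotic efficiency in certain polynomial families. Our analysis compares the density only at nearby points, so it is unaffected by separation between modes.

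## 3. Theory

Throughout, $\pi\in\mathcal P_I(k,M)$. We begin with Stein's identity and some consequences of (2.1).

**Proposition 1.** *(a) Let $F$ be locally Lipschitz in $x_i$ and vanish when $x_i\in\partial I$. If $F$, $\partial_iF$ and $Fs_i$ are $\pi$-integrable, then $\mathrm E\,\partial_iF=\mathrm E\,Fs_i$. This part does not use (2.1).*

*(b) For $|\beta|\le k$, we have $\|\mathbf X^\beta\|_{16}\le1$ and $\|D^\beta u_i\|_2\le k!$. Moreover, $\|u_i\|_4\le C$.*

*(c) The marginal density of $X_i$ is at most $2kM$.*

Let $\tilde s_1,\ldots,\tilde s_p$ be any polynomials of degree at most $k-1$, and put $e_i=\tilde u_i-u_i$. Call this pilot *$\Delta$-accurate* if, for each $i$,

$$
\mathrm E\big[\omega(X_i)\min\{1,G_i(\mathbf X)^2\}\big]\le\Delta, \tag{3.1}
$$

either for $G_i=e_i$, or for some measurable $G_i$ with $D_iG_i=e_i$ along almost every line parallel to the $i$th axis. The second option is needed only for Theorem 3.

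**Theorem 1.** *If $\eta\le1/M$, then with probability at least $1-\delta/2$, the pilot (2.2) is $\Delta$-accurate with $\Delta=CM\eta/\tau$.*

The correction converts this weak guarantee into an entrywise bound that is linear in $\Delta$.

**Proposition 2.** *Fix a $\Delta$-accurate pilot, and suppose that $\eta+\Delta\le c$. With probability at least $1-\delta/2$ over the second half of the sample,*

$$
|\hat\theta_\alpha-\theta_\alpha|\le C\tau^{|\alpha|}(\eta+\Delta)
$$

*for all exposed $\alpha$ with $2\le|\alpha|\le k$.*

Combining the two results gives the main guarantee. Its estimation bound requires no sparsity.

**Theorem 2.** *If $n\ge CM^2\log(p/\delta)$, then with probability at least $1-\delta$, the CSM estimator satisfies*

$$
|\hat\theta_\alpha-\theta_\alpha|\le CM\tau^{|\alpha|-1}\sqrt{\frac{\log(p/\delta)}{n}} \tag{3.2}
$$

*for all exposed $\alpha$ with $2\le|\alpha|\le k$. If $\pi\in\mathcal P_I(k,M,\Psi)$, then CSM recovers the graph with probability at least $1-\delta$, provided that*

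$$
n\ge C\,\Psi^{-2}\log(p/\delta)\times\begin{cases}M^{2k},&I=[-1,1]\text{ or }[0,\infty),\\ M^{k+1},&I=\mathbb R.\end{cases}
$$

On $\mathbb R^p$, a more expensive pilot improves the exponent.

**Theorem 3.** *Let $I=\mathbb R$.*

*(a) Suppose that each variable occurs in at most $d$ monomials of $U$, and that $\zeta=\eta+d\log(npM/\delta)/n\le c$. There is a pilot, computed by exhaustive search, for which (2.3) satisfies $|\hat\theta_\alpha-\theta_\alpha|\le CM^{|\alpha|/2}\zeta$ for all exposed $\alpha$ with $2\le|\alpha|\le k$, with probability at least $1-\delta$.*

*(b) On $\mathcal P_{\mathbb R}(k,M,\Psi)$, this estimator with $d=\lceil 2^{k+1}M/\Psi\rceil$ recovers the graph with probability at least $1-\delta$ if $n\ge CM^k\Psi^{-2}\log\{pM/(\Psi\delta)\}$.*

The next theorem applies to all estimators, regardless of their running time.

**Theorem 4.** *There is a constant $M_0\ge16k$, depending only on $k$, such that the following hold for $M\ge M_0$.*

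*(a) Let $p\ge16k$, and let $k$ be even if $I=\mathbb R$. If $n\le c\tau^{2k}\Psi^{-2}\log p$, then every graph estimator fails with probability at least $1/2$ at some member of $\mathcal P_I(k,M,\Psi)$. For every $n$ and every coefficient estimator $\check\theta$, there is a member of $\mathcal P_I(k,M)$ at which, with probability at least $1/2$,*

$$
\max_{|\alpha|=k}|\check\theta_\alpha-\theta_\alpha|\ge c\min\Big\{1,\ \tau^k\sqrt{\frac{\log p}{n}}\Big\}.
$$

*(b) Let $I=\mathbb R$, $k=2$, $n\ge M^2\log p$ and $p\ge n^2$. For every precision matrix estimator $\check\Theta$, there is a centered Gaussian member of $\mathcal P_{\mathbb R}(2,M)$, whose precision matrix $\Theta$ has absolute row sums at most $M$, at which $\|\check\Theta-\Theta\|_{\max}\ge cM^{3/2}\sqrt{\log p/n}$ with probability at least $2/5$.*

Let $n^*$ be the smallest sample size at which some estimator recovers the graph with probability at least $3/4$ throughout $\mathcal P_I(k,M,\Psi)$. Taking $\delta=1/4$ above gives the following.

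**Corollary 1.** *If $M\ge M_0$, $\Psi\le1$ and $p\ge M/\Psi$, then, up to factors depending only on $k$,*

$$
n^*\asymp\begin{cases}M^{2k}\Psi^{-2}\log p,&I=[-1,1]\text{ or }[0,\infty),\\ M^{k}\Psi^{-2}\log p,&I=\mathbb R,\ k\text{ even}.\end{cases}
$$

The parity restriction is natural, because $e^{-U}$ is not integrable on $\mathbb R^p$ when $U$ has odd degree.

**Remark 2.** Theorem 4(a) uses independent variables perturbed by a single interaction. Corollary 1 thus says that no pattern of dependence in the class is harder to recover, beyond a constant factor, than this elementary one.

**Remark 3.** Coefficients that are not exposed cannot be included in (3.2). On the cube, compare

$$
U_0=\mu x_1x_2+\sum_{j\ge3}x_j,\qquad U_1=\frac{x_1x_2}{p-2}\sum_{j\ge3}x_j+\sum_{j\ge3}x_j,
$$

where $\mu=1-\coth1$ is the mean of $X_3$ under $U_0$. Both have width at most two. Their Kullback–Leibler divergence is $\log \mathrm E_0e^{U_0-U_1}\le1/\{2(p-2)\}$, by Hoeffding's lemma conditional on $(X_1,X_2)$. Estimating the coefficient of $x_1x_2$ to within $|\mu|/3$ therefore requires order $p$ observations.

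## 4. Examples

We specialize the theory to three models.

**Model 1 (continuous spins).** Let $U=-\sum_{i<j}a_{ij}x_ix_j-\sum_ih_ix_i$ on $[-1,1]^p$, with width at most $M$ and nonzero couplings of magnitude at least $\Psi$. CSM recovers the graph from $CM^4\Psi^{-2}\log(p/\delta)$ observations. The distributions used in Theorem 4(a) have this form, so the order is optimal for $M\ge M_0$ and fixed $\delta$. With the same energy on $\{-1,1\}^p$, the worst-case sample size is exponential in $M$.

**Model 2 ($\phi^4$ field).** On $\mathbb R^p$, let

$$
U=\lambda\Big\{\sum_i(x_i^2-1)^2-\sum_{i<j}a_{ij}x_ix_j\Big\},\qquad\lambda\ge1,\qquad\max_i\sum_{j\ne i}|a_{ij}|\le1.
$$

Put $m=\max_i\|X_i\|_{64}$, and apply Proposition 1(a) to $F=x_i^{61}$ at a maximizing $i$. Hölder's inequality gives $4m^4\le5m^2+61$, so $m<3$. Hence $\mathbf X/3$ satisfies (2.1) with $k=4$ and $M=108\lambda$. Each $x_ix_j$ with $i\ne j$ is exposed. Once $n\ge C\lambda^2\log(p/\delta)$, Theorem 2 estimates every $a_{ij}$ with error at most $C\sqrt{\lambda\log(p/\delta)/n}$, for any graph and any signs.

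**Model 3 (Gaussian).** Suppose that the variances are at most one, and that $\Theta$ has absolute row sums at most $M$. Differences of pairs of observations, divided by $6\sqrt2$, satisfy (2.1) with $k=2$ and width $36M$. For $n\ge CM^2\log(p/\delta)$, Theorem 2 yields

$$
\|\hat\Theta-\Theta\|_{\max}\le CM^{3/2}\sqrt{\frac{\log(p/\delta)}{n}}.
$$

This replaces the factor $M^2$ obtained from Theorem 1 of Yin, Song and Zou (2024). By Theorem 4(b), the exponent $3/2$ cannot be lowered.

## 5. Conclusion

For continuous polynomial models with bounded marginal moments and a minimum signal strength, the width alone controls the cost of graph recovery, and it enters polynomially. In the regime of Corollary 1, the exponent is $2k$ on the cube and the orthant, and $k$ on the whole space.

Two questions remain open on $\mathbb R^p$. We do not know whether the optimal sample size for graph recovery can be attained in polynomial time. For estimation without sparsity and even $k\ge4$, our upper and lower bounds differ by a factor $\sqrt M$. We have also not optimized the dependence of the constants on $k$.

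## Appendix

### A.1. Proofs

We use the standard Bernstein, Hoeffding, bounded differences, symmetrization and contraction inequalities (Boucheron, Lugosi and Massart (2013)), and the testing bounds of Fano and Le Cam (Tsybakov (2009)).

**Proof of Proposition 1.** (a) On almost every line parallel to the $i$th axis, $F\pi$ and its derivative $(\partial_iF-Fs_i)\pi$ are integrable. Thus $F\pi$ tends to zero at each infinite endpoint, and it vanishes at each finite one. Integrating the derivative proves the identity.

(b) The first bound follows from Hölder's inequality. Because $|\partial^\beta s_i|_1\le k!M$,

$$
\|D^\beta u_i\|_4\le k!\,M\tau^{-|\beta|-1}.
$$

This proves the other bounds, except when $I=\mathbb R$ and $\beta=0$. In that case, part (a) gives $\mathrm Eu_i^2=\mathrm ED_iu_i\le k!$ and $\mathrm Eu_i^4=3\mathrm E(u_i^2D_iu_i)\le3k!\|u_i\|_4^2$.

(c) Each point of $I$ lies in a subinterval of length one. Hence, on every line, $\sup_{x_i}\pi\le\int_I(\pi+|\partial_i\pi|)\,dx_i$. Integrating over the other coordinates bounds the marginal density by $1+\mathrm E|s_i|\le2kM$. ∎

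**Proof of Theorem 1.** Let $m$ be a monomial of degree at most $k-1$. Then $|\bar m|\le\min\{|m|,\eta^{-1/4}\}$ and $|m-\bar m|\le|m|$. Also, $m=\bar m$ outside an event of probability at most $kb^{-16k}=k\eta^4$. Hölder's inequality and $\|m\|_{16}\le1$ give $\|m-\bar m\|_2\le C\eta^{7/4}$ and $\|m-\bar m\|_4\le C\eta^{3/4}$. Since $M\eta^{1/2}\le\tau$, it follows that

$$
\|f-\bar f\|_2\le C\tau\eta,\qquad\|f-\bar f\|_4\le C\tau \tag{A.1}
$$

for every $f$ in $\mathcal H=\{f:\deg f\le k-1,\ |f|_1\le2kM\}$.

Write $\omega_i=\omega(x_i)$ and $Z_{i,m}=\partial_i(\omega_i\bar m)-\omega_i\bar m\bar s_i$. Proposition 1(a) gives $\mathrm EZ_{i,m}=\mathrm E\{\omega_i\bar m(s_i-\bar s_i)\}$. Using (A.1), $|\omega'|\le\tau$ and $\|s_i\|_4\le C\tau$, we obtain

$$
|\mathrm EZ_{i,m}|\le C\tau\eta,\qquad\|Z_{i,m}\|_2\le C\tau,\qquad|Z_{i,m}|\le CM\eta^{-1/2}.
$$

There are at most $p(p+1)^k$ pairs $(i,m)$. By Bernstein's inequality, with probability at least $1-\delta/4$,

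$$
\max_{i,m}|\mathbb P_1Z_{i,m}|\le C(\tau\eta+M\eta^{3/2})\le C\tau\eta.
$$

The true score is feasible in (2.2), so $h_i=\tilde s_i-s_i\in\mathcal H$. Comparing objective values, and allowing the optimization error in Remark 1, gives

$$
\tfrac12\mathbb P_1(\omega_i\bar h_i^2)\le|h_i|_1\max_m|\mathbb P_1Z_{i,m}|+M\tau\eta\le CM\tau\eta. \tag{A.2}
$$

To pass to the population, let

$$
W_i=\sup_{f\in\mathcal H}(\mathrm E-\mathbb P_1)\big[\omega_i\min\{1,\bar f^{\,2}/\tau^2\}\big].
$$

The map $t\mapsto\omega_i\min\{1,t^2\}$ is 2-Lipschitz and vanishes at zero. With independent random signs $\varepsilon$, symmetrization, contraction and the maximal form of Bernstein's inequality yield

$$
\mathrm EW_i\le\frac{CM}{\tau}\,\mathrm E\max_m|\mathbb P_1(\varepsilon\bar m)|\le\frac{CM}{\tau}(\eta+\eta^{7/4}).
$$

The functions defining $W_i$ take values in $[0,1]$, and $M/\tau\ge1$. By the bounded differences inequality, $\max_iW_i\le CM\eta/\tau$ with probability at least $1-\delta/4$. On the two events, (A.1) and (A.2) imply

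$$
\mathrm E[\omega_i\min\{1,e_i^2\}]\le\frac{2\mathbb P_1(\omega_i\bar h_i^2)}{\tau^2}+2W_i+\frac{2\|h_i-\bar h_i\|_2^2}{\tau^2}\le\frac{CM\eta}{\tau}.\qquad∎
$$

The correction involves derivatives of the pilot error, which (3.1) does not control directly. The following lemma supplies this control. The local scale in its proof is a version of the critical radius used for polynomial potentials in harmonic analysis (Fefferman (1983); Shen (1995)).

**Lemma 1.** *Fix $S$ with $1\le|S|\le k$. Let*

$$
\mathcal R=\{x:\omega(x_i)\ge\kappa\text{ for all }i\in S\},\qquad\mathcal T=\mathcal R\cap\{\min(J_u,J_{\tilde u})\le2K\}.
$$

*For a $\Delta$-accurate pilot, $\mathrm E[1_{\mathcal T}\min\{1,J_e^2\}]\le C\Delta$.*

**Proof.** Every polynomial $P$ of degree at most $k$ in $q\le k$ variables satisfies

$$
\int_{[0,1]^q}\min\{1,P^2\}\ge c\min\Big\{1,\max_\beta|\partial^\beta P(0)|^2\Big\}. \tag{A.3}
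$$

When the maximum equals one, this follows by compactness. The general case follows from $\min\{1,t^2P^2\}\ge\min\{1,t^2\}\min\{1,P^2\}$.

Fix the coordinates outside $S$, and use the variables $y=\tau x_S$, so that $D_i=\partial/\partial y_i$. The set $\mathcal R$ becomes a product $R$ of intervals of length at least one. Define

$$
\rho(y)=\max\Big\{1,\ \max_{\gamma\ne0}|D^\gamma U(y)|^{1/|\gamma|}\Big\},
$$

with $\gamma$ supported in $S$. If $|z-y|_\infty\le1/\rho(y)$, Taylor's formula gives, for $\gamma\neq0$,

$$
|D^\gamma U(z)|\le\rho(y)^{|\gamma|}\sum_\nu\frac1{\nu!}\le e^k\rho(y)^{|\gamma|}.
$$

The same expansion bounds $U(z)-U(y)$, and we obtain

$$
|U(z)-U(y)|\le e^k,\qquad e^{-k}\rho(y)\le\rho(z)\le e^k\rho(y). \tag{A.4}
$$

For the lower bound on $\rho(z)$, note that if $\rho(z)\le\rho(y)$, then $|z-y|_\infty\le1/\rho(z)$, and the two points can be interchanged.

Take $y\in\mathcal T$. Choose a cube $Q\subset R$ with vertex $y$ and side $\ell=1/\{2\rho(y)\}$. Applying (A.3) to $\ell e_i$ on this cube gives

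$$
\sum_{i\in S}\frac1{|Q|}\int_Q\min\{1,\ell^2e_i^2\}\ge c\min\Big\{1,\max_{i,\beta}\big|\ell^{|\beta|+1}D^\beta e_i(y)\big|^2\Big\}. \tag{A.5}
$$

We claim that the right-hand side is at least $c\min\{1,J_e(y)^2\}$. If $\rho(y)\le4K$, this holds because $\ell\ge1/(8K)$. Otherwise, there are $i\in S$ and $\beta$ with $|D^\beta u_i(y)|=\rho(y)^{|\beta|+1}>4K$. Then $J_u(y)>2K$, so the definition of $\mathcal T$ forces $J_{\tilde u}(y)\le2K$. Therefore $|D^\beta e_i(y)|\ge\rho(y)^{|\beta|+1}/2$, and $|\ell^{|\beta|+1}D^\beta e_i(y)|\ge2^{-k-1}$. This proves the claim.

Next, $\int_Q\min\{1,\ell^2e_i^2\}\le C\int_Q\min\{1,G_i^2\}$. This is immediate when $G_i=e_i$. Otherwise, parametrize a segment of $Q$ parallel to the $i$th axis by $[0,1]$. On almost every such segment, $G_i$ is a polynomial $P$ with $P'=\pm\ell e_i$. The inequality follows from (A.3) and $\sup_{[0,1]}|P'|\le C\max_j|P^{(j)}(0)|$.

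Let $F=\sum_{i\in S}\min\{1,G_i^2\}$. Combining these facts with (A.4), we have

$$
1_{\mathcal T}(y)\min\{1,J_e(y)^2\}\,\pi(y)\le C\int_R1\Big\{|y-z|_\infty\le\frac{e^k}{\rho(z)}\Big\}\rho(z)^{|S|}F(z)\pi(z)\,dz.
$$

Integration over $y$ cancels the factor $\rho(z)^{|S|}$. Integrating over the remaining coordinates then bounds the expectation in the lemma by $C\,\mathrm E(1_{\mathcal R}F)$. Since $\omega(x_i)\ge\kappa$ on $\mathcal R$, this is at most $C\Delta$. ∎

**Proof of Proposition 2.** Fix an exposed $\alpha$ of degree $r\ge2$, with support $S$. Put

$$
\vartheta=D^\alpha U=\alpha!\theta_\alpha\tau^{-r},\qquad L=D_{i_r}\cdots D_{i_2},\qquad H=\mathcal A_{i_1}\cdots\mathcal A_{i_r}w.
$$

Then $|\vartheta|\le k!$ and $g=\vartheta w+wLe_{i_1}-H$.

*Boundedness.* Every $D$-derivative of $J_{\tilde u}^2$ in the variables of $S$ is a quadratic form, with bounded coefficients, in the quantities $D^\beta\tilde u_i$ that define $J_{\tilde u}$. The boundary factors in $w$ also have bounded $D$-derivatives up to order $k$, and are constant near the kinks of $\omega$. Thus $w$, its derivatives up to order $k$, $H$ and $g$ are bounded by $C$. They all vanish outside $\mathcal S=\mathcal R\cap\{J_{\tilde u}\le2K\}$, which is contained in $\mathcal T$.

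*Bias.* Let $\mathcal B_if=D_if+e_if$ and $v=\chi(J_e^2)$. By the same reasoning, applying at most $k$ of the operators $\mathcal B_i$ or $D_i$, $i\in S$, to $v$ gives a function bounded by $C$. Proposition 1(a), applied to a product $f_1f_2$, gives

$$
\mathrm E(f_1\mathcal A_if_2)=\mathrm E(f_2\mathcal B_if_1).
$$

We use this identity $r$ times. At each step, the product is bounded, has a bounded derivative, and vanishes near the boundary in the relevant coordinate. Hence

$$
\mathrm E(vH)=\mathrm E(w\,\mathcal B_{i_r}\cdots\mathcal B_{i_1}v). \tag{A.6}
$$

On the open set $\{J_e<1\}$, we have $v=1$. By induction on $r$, the function $\mathcal B_{i_r}\cdots\mathcal B_{i_1}1$ equals $Le_{i_1}$ plus a bounded number of products, each with at least two factors of the form $D^\beta e_i$. These products are at most $J_e^2$ in absolute value on this set. On $\mathcal S\cap\{J_e\ge1\}$, both $\mathcal B_{i_r}\cdots\mathcal B_{i_1}v$ and $Le_{i_1}=L\tilde u_{i_1}-\vartheta$ are bounded by $C$. Therefore

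$$
\big|w(\mathcal B_{i_r}\cdots\mathcal B_{i_1}v-Le_{i_1})\big|+|(1-v)H|\le C\,1_{\mathcal T}\min\{1,J_e^2\}.
$$

Together with (A.6) and Lemma 1, this gives

$$
|\mathrm Eg-\vartheta\,\mathrm Ew|\le C\Delta. \tag{A.7}
$$

*Denominator.* By Proposition 1(c), the probability that $\omega(X_i)<2\kappa$ for some $i\in S$ is at most $k(4\kappa/M)(2kM)=1/8$. By Proposition 1(b), $\mathrm EJ_u^2\le k4^k(k!)^2$, so $\mathrm P(J_u>K-1)\le1/8$. Outside these two events, $\mathbf X\in\mathcal T$, and $w=1$ unless $J_e>1$. Lemma 1 thus gives $\mathrm Ew\ge3/4-C\Delta\ge1/2$.

*Sampling error.* By Hoeffding's inequality and a union bound over at most $(p+1)^k$ multi-indices, with probability at least $1-\delta/2$,

$$
|\mathbb P_2g-\mathrm Eg|+|\mathbb P_2w-\mathrm Ew|\le C\eta
$$

for every $\alpha$. On this event, $\mathbb P_2w\ge1/4$, and (A.7) gives $|\mathbb P_2g-\vartheta\mathbb P_2w|\le C(\eta+\Delta)$. Substitution in (2.3) proves the result. ∎

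**Proof of Theorem 2.** The sample size condition makes $M\eta$ smaller than any prescribed constant. Theorem 1 and Proposition 2, applied conditionally on the first half of the sample, give (3.2).

Under the second sample size condition, the right-hand side of (3.2) is less than $\Psi/2$. If $i$ and $j$ are not adjacent, every $\alpha$ with $\alpha_i\alpha_j>0$ is exposed and has $\theta_\alpha=0$, so no edge is declared. If they are adjacent, a monomial of $U$ containing both divides a maximal one. The coefficient of the latter has magnitude at least $\Psi$, so the edge is declared. ∎

**Proof of Theorem 3.** (a) Put $N=npM/\delta$, and note that $d\le n\le N$. Let $U_i$ be the sum of the terms of $U$ involving $x_i$. The conditional density of $X_i$ is $\pi_i=e^{-U_i}/\int_{\mathbb R}e^{-U_i}dx_i$, where the integral is finite for almost every value of the other coordinates.

Let $\mathcal V_i$ consist of the polynomials of degree at most $k$ with at most $d$ monomials, each involving $x_i$, and with coefficients in $N^{-k-2}\mathbb Z\cap[-M,M]$. Then $\log|\mathcal V_i|\le Cd\log N$. For $V\in\mathcal V_i$, define the conditional density

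$$
q_V(x)=\frac{1\{|x_i|\le N\}\,e^{-V(x)}}{\int_{-N}^Ne^{-V}dx_i}.
$$

Let $\hat V_i$ maximize the product of $q_V$ over the first half of the sample, and set $\tilde s_i=\partial_i\hat V_i$.

With probability at least $1-npN^{-16k}\ge1-\delta/4$, all observations lie in $[-N,N]^p$. Rounding the coefficients of $U_i$ toward zero gives $V_0\in\mathcal V_i$ with $|V_0-U_i|\le dN^{-2}\le1/n$ on this cube. There, $q_{V_0}\ge e^{-2/n}\pi_i$. Consequently, the likelihood ratio of $q_{\hat V_i}$ to $\pi_i$ is at least $e^{-1}$.

For fixed $V$, let $H_V=\mathrm E(1-\sqrt{q_V/\pi_i})^2$, so that $\mathrm E\sqrt{q_V/\pi_i}=1-H_V/2$. By Markov's inequality, the likelihood ratio of $q_V$ to $\pi_i$ reaches $e^{-1}$ with probability at most $\exp(1/2-nH_V/4)$. A union bound over $i$ and $V$ now shows that, with total probability at least $1-\delta/2$,

$$
\max_iH_{\hat V_i}\le Cd\log N/n.
$$

Write $q_{\hat V_i}/\pi_i=e^{-G_i}1\{|x_i|\le N\}$, where $G_i$ is $\hat V_i-U_i$ plus a function not involving $x_i$. Then $D_iG_i=e_i$ and

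$$
\Big(1-\sqrt{q_{\hat V_i}/\pi_i}\Big)^2\ge c\min\{1,G_i^2\}.
$$

The pilot is therefore $\Delta$-accurate with $\Delta=Cd\log N/n$, and Proposition 2 proves (a).

(b) A variable occurs in at most $M/\Psi+1$ maximal monomials, counting a possible pure power. Each has at most $2^k$ divisors, so the stated $d$ is valid.

Let $T=M^k\Psi^{-2}$ and $\Lambda=\log\{pM/(\Psi\delta)\}$, and suppose that $n\ge C_1T\Lambda$. Since $\log N/n$ decreases in $n$,

$$
\frac{\log N}{n}\le\frac{\epsilon}{T},\qquad\epsilon=\frac{k+2+\log C_1}{C_1}.
$$

Hence $\zeta\le\sqrt\epsilon\,\Psi M^{-k/2}+C\epsilon\Psi M^{1-k}$. Because $k\ge2$, a large $C_1$ makes $\zeta\le c$ and every error in (a) less than $\Psi/2$. Recovery follows as in Theorem 2. ∎

**Proof of Theorem 4.** (a) Choose $B=\lfloor p/k\rfloor\ge16$ disjoint sets $S$ of size $k$. Let $P_0$ have energy $U_0$ and $P_S$ have energy $U_0+h_S$, ignoring constant terms, where:

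| $I$ | $U_0$ | $h_S$ |
|---|---|---|
| $[-1,1]$ | $(M/2)\sum_ix_i$ | $\Psi\prod_{i\in S}(1+x_i)$ |
| $[0,\infty)$ | $(M/2)\sum_ix_i$ | $\Psi\prod_{i\in S}x_i$ |
| $\mathbb R$ | $(M/4)\sum_i(x_i^2+x_i^k)$ | $\Psi\prod_{i\in S}x_i$ |

For $M\ge2^k$, the width is at most $M$. The only maximal monomial involving several variables is $\prod_{i\in S}x_i$, with coefficient $\Psi$. The graph of $P_S$ is the clique on $S$.

In the first two cases, $h_S\ge0$. Under $P_0$, its factors are independent exponential or truncated exponential variables with rate $M/2$. Thus

$$
\mathrm E_0(e^{-h_S}-1)^2\le \mathrm E_0h_S^2\le\Psi^2(8/M^2)^k.
$$

In the third case, $2|h_S|\le\sum_{i\in S}x_i^k$, so

$$
\mathrm E_0(e^{-h_S}-1)^2\le \mathrm E_0\big(h_S^2e^{2|h_S|}\big)\le\Psi^2\big\{\mathrm E_0X_1^2e^{X_1^k}\big\}^k\le C\Psi^2M^{-k}.
$$

For the last step, the unnormalized integral is at most $\int t^2e^{-Mt^2/4}dt=CM^{-3/2}$, and the normalizing constant is at least $cM^{-1/2}$. In all cases, $\mathrm E_0e^{-h_S}\ge e^{-\mathrm E_0h_S}\ge c$. Therefore

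$$
\mathrm{KL}(P_S\|P_0)\le\chi^2(P_S\|P_0)\le C\Psi^2\tau^{-2k}.
$$

On the unbounded domains, the Cauchy–Schwarz inequality gives $\mathrm E_SX_i^{16k}\le C(\mathrm E_0X_i^{32k})^{1/2}\le C\tau^{-16k}\le1$ when $M_0$ is large. Hence $P_S\in\mathcal P_I(k,M,\Psi)$.

By Fano's inequality, every estimator of $S$ has average error probability at least

$$
1-\frac{Cn\Psi^2\tau^{-2k}+\log2}{\log B}.
$$

This is at least $1/2$ under the stated bound on $n$, because $\log B\ge c\log p$. For estimation, take $\Psi=c\min\{1,\tau^k\sqrt{\log p/n}\}$. An estimator with entrywise error below $\Psi/2$ would identify $S$.

(b) We rescale the sparse mixture construction of Ren et al. (2015). Take $M_0\ge72$, and put

$$
t=\tfrac14\sqrt{\log p/n}\le\frac1{4M},\qquad m=\Big\lfloor\frac{\sqrt M}{18t}\Big\rfloor.
$$

Then $m\ge\sqrt M/(36t)$ and $m^2\le Mn/20\le p^{3/4}/20$. Form $m$ disjoint groups of size $q=\lfloor(p-1)/m\rfloor\ge p/(2m)$ in $\{2,\ldots,p\}$. Let $a\in\mathbb R^{p-1}$ equal $t$ at one uniformly chosen position in each group, and zero elsewhere. Thus $|a|_1\le\sqrt M/18$ and $|a|_2^2=mt^2\le1/4$.

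Let $P_a$ be the law of $(\sqrt{2/M}\,Y_1,Y_2/6,\ldots,Y_p/6)$, where

$$
\mathbf Y\sim N\left(0,\begin{pmatrix}1&a^T\\a&\mathbf I\end{pmatrix}\right),
$$

and let $P_0$ correspond to $a=0$. All standard deviations are at most $1/6$, so the moment condition holds. The precision form of $\mathbf Y$ is $(y_1-a^Ty_{-1})^2/(1-|a|_2^2)+|y_{-1}|_2^2$. After rescaling, the first absolute row sum is at most $2M/3+6\sqrt M|a|_1\le M$, and the others are at most $36+9t\sqrt M\le M$. Moreover,

$$
\Theta_{11}(a)-\Theta_{11}(0)\ge Mmt^2/2\ge M^{3/2}t/72.
$$

A Gaussian integration gives $\mathrm E_0\{(dP_a/dP_0)(dP_{a'}/dP_0)\}=(1-a^Ta')^{-1}$. For independent $a$ and $a'$, we have $a^Ta'=t^2W$ with $W\sim\mathrm{Binomial}(m,1/q)$. The mixture $\bar P$ of the laws $P_a^n$ therefore satisfies

$$
1+\chi^2(\bar P\|P_0^n)\le \mathrm Ee^{2nt^2W}\le\exp(mp^{1/8}/q)\le e^{1/10}.
$$

Its total variation distance from $P_0^n$ is below $1/5$. By Le Cam's inequality, every estimator of $\Theta_{11}$ errs by at least $M^{3/2}t/144$, with probability at least $2/5$, under $P_0$ or some $P_a$. ∎

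## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Fefferman, C. (1983). The uncertainty principle. *Bulletin of the American Mathematical Society* **9**, 129–206.

Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra and its Applications* **473**, 261–283.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association* **84**, 986–995.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6**, 695–709.

Janková, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* **26**, 143–162.

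Janzamin, M., Sedghi, H. and Anandkumar, A. (2014). Score function features for discriminative learning: Matrix and tensor framework. arXiv:1412.2863.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. In *IEEE Symposium on Foundations of Computer Science*, 343–354.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: The view from isoperimetry. In *International Conference on Learning Representations*.

Lin, L., Drton, M. and Shojaie, A. (2016). Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics* **10**, 806–854.

Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis* **135**, 153–162.

Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. In *Advances in Neural Information Processing Systems* **36**.

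Ren, C. X., Misra, S., Vuffray, M. and Lokhov, A. Y. (2021). Learning continuous exponential families beyond Gaussian. arXiv:2102.09198.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics* **43**, 991–1026.

Santhanam, N. and Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory* **58**, 4117–4134.

Shah, A., Shah, D. and Wornell, G. (2021). On learning continuous pairwise Markov random fields. In *International Conference on Artificial Intelligence and Statistics*.

Shen, Z. (1995). $L^p$ estimates for Schrödinger operators with certain potentials. *Annales de l'Institut Fourier* **45**, 513–546.

Smedira, D., Jayakumar, A., Misra, S., Vuffray, M. and Lokhov, A. Y. (2026). Finite sample bounds for learning with score matching. arXiv:2605.14168.

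Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2015). Graphical models via univariate exponential family distributions. *Journal of Machine Learning Research* **16**, 3813–3847.

Yin, Y., Song, Y. and Zou, H. (2024). A simple method for estimating Gaussian graphical models. *Statistica Sinica* **34**, 2043–2064.

Yu, M., Gupta, V. and Kolar, M. (2020). Simultaneous inference for pairwise graphical models with generalized score matching. *Journal of Machine Learning Research* **21**(91).

Yu, S., Drton, M. and Shojaie, A. (2019). Generalized score matching for non-negative data. *Journal of Machine Learning Research* **20**(76).

Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via Lasso penalized D-trace loss. *Biometrika* **101**, 103–120.
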